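\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\PP}{\operatorname{\mathsf{P}}}
\newcommand{\ii}[1]{\operatorname{\mathsf{I}}\{#1\}}
\newcommand{\turn}{\operatorname{turn}}
\newcommand{\vp}{\varepsilon}
\newcommand{\hf}{\hat f}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}

\title{Persistence of monotonicity of kernel regression estimators\\
under increasing bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a kernel regression estimate is monotone at one bandwidth, must it be
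monotone at all larger bandwidths? Under mild regularity conditions on the
kernel $K$, we prove that (i) for the Gasser--M\"uller estimator this is so if
and only if $K$ is self-decomposable; (ii) for the Nadaraya--Watson estimator
with a log-concave $K$, this is so if and only if $K$ is self-decomposable and
satisfies a stochastic monotonicity condition; (iii) the latter condition is
not automatic, but it holds throughout the Thorin class. Thus the answer is
yes for the normal, Laplace, and logistic kernels, and no for the Epanechnikov,
biweight, and tricube kernels. For the normal kernel, the number of local
extrema of the Nadaraya--Watson estimate is also shown to be nonincreasing in
the bandwidth.
\end{abstract}

\section{Introduction and summary}\label{intro}

Let the data be points $(x_1,y_1),\dots,(x_n,y_n)$ of the plane, numbered so
that $x_1\le\dots\le x_n$; no order is imposed on the $y_i$. Let $K$ be a
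kernel, that is, a probability density function (pdf) on $\R$. For a bandwidth
$h>0$, put $K_h(u):=K(u/h)/h$.

The \emph{Nadaraya--Watson (NW) estimate} \cite{nadaraya,watson} is the ratio
\begin{equation}\label{eq:NW}
 \hf_h(x):=\frac{N_h(x)}{D_h(x)},\qquad
 N_h(x):=\sum_{i=1}^n y_iK_h(x-x_i),\quad D_h(x):=\sum_{i=1}^n K_h(x-x_i),
\end{equation}
with domain $\{x\colon D_h(x)>0\}$. The \emph{Gasser--M\"uller (GM) estimate}
\cite{gm} has domain $\R$ and is given by
\begin{equation}\label{eq:GM}
 \hf_h(x):=\sum_{i=1}^n y_i\int_{s_{i-1}}^{s_i}K_h(x-t)\,dt,
\end{equation}
where $s_0:=-\infty$, $s_n:=\infty$, and $s_i:=(x_i+x_{i+1})/2$ otherwise. The
context will show which estimate is meant. Monotonicity will always refer to
the whole domain.

Pinelis \cite{pinelis} determined when the condition $y_1\le\dots\le y_n$
forces $\hf_h$ to be nondecreasing. For the GM estimator this happens with
every kernel. For the NW estimator it happens exactly when $K$ is log concave;
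the sufficiency goes back to Mukerjee \cite{mukerjee}. (The third estimate
considered in \cite{pinelis}, that of Priestley and Chao, is integrable over
$\R$ and so is monotone only if it vanishes. We set it aside.)

The data can be viewed as the estimate at bandwidth $0$. From this point of
view, the results of \cite{pinelis} describe the passage from bandwidth $0$ to
a positive one. Noisy data are seldom monotone, but their smoothed version
often is. This leads to the following question:
\begin{itemize}
 \item For which kernels is monotonicity, once attained, never destroyed by a
 further increase of the bandwidth?
\end{itemize}

We shall consider a qualitative and a quantitative form of this property. The
negative variation of a function $f$ on a subset of $\R$ is
\[
 V^-(f):=\sup\sum_{j=1}^m\big(f(u_j)-f(u_{j-1})\big)_-,
\]
where $v_-:=\max(0,-v)$ and the supremum is over all finite sequences
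$u_0<\dots<u_m$ in the domain of $f$. Given $K$, an estimator may have the
following properties.
\begin{itemize}
 \item[(P)] For all data and all $h'>h>0$, if $\hf_h$ is nondecreasing, then
 so is $\hf_{h'}$.
 \item[(V)] For all data and all $h'>h>0$, one has
 $V^-(\hf_{h'})\le V^-(\hf_h)$.
\end{itemize}
Clearly, (V) implies (P). Applying (V) also to the responses $-y_i$, one sees
that it makes the total variation of $\hf_h$ nonincreasing in $h$.

The answers involve L\'evy's class of limit laws. A kernel $K$ is
\emph{self-decomposable} if for each $c>1$ there is a probability measure
$R_c$ such that
\begin{equation}\label{eq:sd}
 K_c=K*R_c\quad\text{almost everywhere (a.e.).}
\end{equation}
This holds if and only if $K$ is infinitely divisible with a L\'evy measure of
the form
\begin{equation}\label{eq:levy}
 \frac{k(u)}{|u|}\,du,
\end{equation}
where $k(u)$ and $k(-u)$ are nonincreasing in $u>0$
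\cite[Corollary~15.11]{sato}. The characteristic function of $K$ then has no
zeros, so that $R_c$ is unique.

Our results are Theorems~\ref{th:GM}--\ref{th:normal}; their proofs are in
Section~\ref{proofs}. We call $K$ piecewise monotone if finitely many points
split $\R$ into open intervals on each of which $K$ is monotone.

\begin{theorem}\label{th:GM}
For any kernel $K$, the GM estimator has property {\rm(V)} if and only if $K$
is self-decomposable. If $K$ is bounded and piecewise monotone, then the same
condition is necessary and sufficient for {\rm(P)}.
\end{theorem}

The ``if'' part is the usual cascade argument of scale-space theory
\cite{lindeberg}, and the substance of the theorem is in the converse. Among
the self-decomposable kernels are the stable and Student pdf's
\cite{sato,halgreen}.

For the NW estimator we confine ourselves to the kernels for which monotone
data give monotone estimates, that is, to the log-concave ones. Without this
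restriction, (P) may hold for a trivial reason. For instance, the NW estimate
with the Cauchy kernel has equal limits at $\pm\infty$, and so it is monotone
only when constant.

Suppose that $K$ is bounded, continuous, and self-decomposable; then
\eqref{eq:sd} holds everywhere. Let $U$ and $Z_c$ be independent random
variables, $U$ with pdf $K$ and $Z_c$ with distribution $R_c$. When
$K_c(x)>0$, put
\[
 \PP(U>s\mid U+Z_c=x):=\frac1{K_c(x)}\int_\R\ii{x-z>s}\,K(x-z)\,R_c(dz),
\]
where $\ii\cdot$ is the indicator. Consider the condition
\begin{equation}\label{eq:M}
 \PP(U>s\mid U+Z_c=x)\ \text{ is nondecreasing in $x$, for all $c>1$ and
 $s\in\R$.}
\end{equation}

\begin{theorem}\label{th:NW}
Let $K$ be continuous and log concave. The NW estimator has property {\rm(V)}
if and only if $K$ is self-decomposable and satisfies \eqref{eq:M}. If $K$ is
also Lipschitz, then the same conditions are necessary and sufficient for
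{\rm(P)}.
\end{theorem}

Condition \eqref{eq:M} involves neither the design nor the responses. By a
theorem of Efron \cite{efron}, it would hold if $Z_c$ had a log-concave pdf,
as it does for the normal kernel. However, already for the Laplace kernel the
measure $R_c$ has an atom. The next theorem supplies a large class of kernels
satisfying \eqref{eq:M}. A self-decomposable kernel belongs to the
\emph{Thorin class} (of extended generalized gamma convolutions
\cite[Chapter~7]{bondesson}) if $k(u)$ and $k(-u)$ in \eqref{eq:levy} are
completely monotone in $u>0$.

\begin{theorem}\label{th:thorin}
{\rm(i)} Every continuous log-concave kernel in the Thorin class satisfies
\eqref{eq:M}. So, with such a kernel, both estimators have properties {\rm(P)}
and {\rm(V)}.

{\rm(ii)} There is a Lipschitz, log-concave, self-decomposable kernel that
does not satisfy \eqref{eq:M}. With this kernel, the GM estimator has property
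{\rm(P)} and the NW estimator does not.
\end{theorem}

Part (i) covers the normal, Laplace, logistic, and hyperbolic secant kernels,
for which $k(u)$ is, up to scaling,
\[
 0,\qquad e^{-|u|},\qquad\frac1{e^{|u|}-1},\qquad\frac1{2\sinh|u|},
\]
respectively. It also covers the Mat\'ern kernels with characteristic function
$(1+\theta^2)^{-\alpha}$ for $\alpha\ge1$, the gamma pdf's with shape parameter
$>1$, and, by Schoenberg's representation \cite{schoenberg}, all continuous
P\'olya frequency densities.

In the opposite direction, if $U$ is infinitely divisible and not normal, then
$\PP(|U|>r)\ge e^{-Cr\ln r}$ for some $C$ and all large $r$
\cite[Theorem~26.1]{sato}. Hence (P) fails for both estimators with the
triangular, Epanechnikov, biweight, triweight, and tricube kernels. It also
fails with the kernel proportional to $e^{-1/(1-u^2)}\ii{|u|<1}$ used in
\cite{pinelis}. For the kernels proportional to $e^{-|u|^p}$ with $p\ge1$,
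either estimator has property (P) if and only if $p\in\{1,2\}$.

For the normal kernel more is true. Let $\turn(f)$ be the supremum of the
integers $m$ for which there are $u_0<\dots<u_{m+1}$ such that the differences
$f(u_{j+1})-f(u_j)$ are nonzero and alternate in sign, with $\turn(f):=0$ for
constant $f$. For a nonconstant real-analytic $f$, this is the number of local
extrema.

\begin{theorem}\label{th:normal}
For the NW estimator with the normal kernel and for any data, $\turn(\hf_h)$
is nonincreasing in $h$.
\end{theorem}

\begin{remark}\label{rem}
Some regularity is needed in the statements about (P). Each of the following
two kernels has bounded support, and so is not self-decomposable.

Let $K(u)=\frac14|u|^{-1/2}\ii{0<|u|<1}$. By \eqref{eq:GM'} below, the GM
estimate is nondecreasing if and only if the measure $\mu$ there has no
negative atom. This condition does not involve $h$, and so (P) holds.

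A more interesting exception is the moving average, which is the NW estimator
with $K(u)=\ii{|u|<1/2}$. Let $m(I)$ be the mean of the $y_i$ with $x_i\in I$,
and write $\bar y_t:=m(\{t\})$ for a design point $t$. As $x$ increases, $t$
enters the window just after $x=t-h/2$ and leaves it at $x=t+h/2$. So, if
$\hf_h$ is nondecreasing, then
\begin{equation}\label{eq:rect1}
 m\big((t-h,t]\big)\le\bar y_t\le m\big([t,t+h)\big)
 \quad\text{for all design points }t.
\end{equation}
If $u\le t-h$ is another design point, then
$m([u,u+h))=\hf_h((u+h/2)-)\le\hf_h((t-h/2)+)=m((t-h,t])$, whence
\begin{equation}\label{eq:rect2}
 \bar y_u\le\bar y_t\quad\text{for all design points $u,t$ with }t-u\ge h.
\end{equation}
Conversely, \eqref{eq:rect1} prevents a decrease when a point enters or leaves
the window, and \eqref{eq:rect2} prevents one across a gap in the domain.
These two conditions for $h$ together imply the same conditions for any
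$h'>h$. Thus, with the rectangular kernel, the NW estimator has property (P),
whereas by Theorem~\ref{th:GM} the GM estimator does not. We do not know the
full list of non-Lipschitz log-concave kernels for which the NW estimator has
property (P).
\end{remark}

\section{Discussion}\label{discuss}

\subsection{Critical bandwidths}
Bowman, Jones, and Gijbels \cite{bjg} proposed testing the monotonicity of a
regression function by means of the smallest bandwidth that gives a monotone
estimate. Their model was Silverman's test for multimodality \cite{silverman}.
Property (P) says that the bandwidths giving a nondecreasing estimate form a
half-line, possibly empty. The critical bandwidth can then be located by
bisection, and it can be compared with a given value by computing just one
estimate. The role of this property is spelled out in \cite{kostyshak}.

In \cite{bjg}, where the local linear estimator is used, the property was
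examined by simulation, and rare violations were found.
Theorems~\ref{th:GM}--\ref{th:thorin} tell when violations are impossible for
the GM and NW estimators. They make no claim about local linear fits, or about
monotonicity on a prescribed subinterval of the domain.

\subsection{Scale space}
Silverman \cite{silverman} proved that the number of modes of a density
estimate with the normal kernel is nonincreasing in the bandwidth. Chaudhuri
and Marron \cite{cm} obtained the corresponding result for regression
estimators of convolution type, including the GM estimator. Their theorem does
not cover the ratio \eqref{eq:NW}, which is the subject of
Theorem~\ref{th:normal}.

For other kernels the known results are mostly negative. Babaud, Witkin,
Baudin, and Duda \cite{babaud} showed that, within a class of smooth kernels,
only the normal one never creates local extrema as the bandwidth grows. Hall,
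Minnotte, and Zhang \cite{hmz} studied the creation of modes by compactly
supported kernels. Our results show that the class of admissible kernels
becomes infinite-dimensional when one only forbids the creation of extrema in
a curve that has none.

\subsection{Measurement error}
Under \eqref{eq:sd}, the NW estimates satisfy
\begin{equation}\label{eq:cascade}
 \hf_c=\frac{R_c*(\hf_1D_1)}{R_c*D_1}.
\end{equation}
So, if a covariate has pdf $D_1/n$ and the regression function is $\hf_1$,
then $\hf_c$ is the regression function after an independent error $Z_c$ is
added to the covariate. Hwang and Stefanski \cite{hs} used Efron's theorem to
show that monotonicity survives log-concave measurement errors; Saumard and
Wellner \cite{sw} extended this to dependent pairs, under conditions on the
Hessian of the joint log-density. In Theorem~\ref{th:thorin} the error need
not have a density at all. What compensates for this is that a mixture of
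translates of $K$ cannot decay at a faster exponential rate than $K$ does.

\section{Proofs}\label{proofs}

Rescaling the $x_i$, we may take $h=1$ and $h'=c>1$ in (P) and (V). The
necessity proofs pass from finite data to continuous designs and then use
duality. In the first step, the main difficulty is to keep the estimate
monotone in the tails. We begin with two tools common to both estimators.

The first tool is discretization. Let $p$ be a continuous function on $\R$
that is bounded away from $0$ and $\infty$. For natural $T$ and $m$, define
$t_j$ by $\int_0^{t_j}p=j/m$, and let
\[
 \nu_{T,m}:=\frac1m\sum_{|j|\le mT}\delta_{t_j},\qquad
 p_T(t):=p(t)\ii{t_{-mT}\le t\le t_{mT}},
\]
where $\delta_t$ is the unit mass at $t$. Note that $p_T$ does not depend on
$m$. If $\zeta$ is continuous apart from finitely many jumps and $\phi\in L^1$,
then
\begin{equation}\label{eq:riemann}
 \phi*(\zeta\nu_{T,m})\longrightarrow\phi*(\zeta p_T)\quad\text{in $L^1$ as }
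 m\to\infty.
\end{equation}
If $\phi$ is bounded and continuous a.e., then the convergence is also locally
uniform. Indeed, the latter statement is Darboux's theorem on Riemann sums,
which is uniform over partitions of small mesh. It yields \eqref{eq:riemann}
for continuous compactly supported $\phi$. The general case follows because
the measures $\zeta\nu_{T,m}$ have total variations bounded in $m$.

The second tool is a standard use of the Hahn--Banach theorem. As usual, $C_0$
and $C_{\mathrm c}$ denote the spaces of continuous functions on $\R$ that
vanish at infinity and that have compact support, respectively.

\begin{lemma}\label{lem:HB}
Let $c>1$. Suppose that, for all $g\in C_{\mathrm c}$ and $\vp>0$,
\begin{equation}\label{eq:impl}
 K*g+\vp>0\ \text{ on }\R\quad\Longrightarrow\quad
 K_c*g+\vp\ge0\ \text{ on }\R.
\end{equation}
Then \eqref{eq:sd} holds for some probability measure $R_c$.
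\end{lemma}

\begin{proof}
Since $K*g\in C_0$, we have $\sup K*g\ge0$. Applying \eqref{eq:impl} to $-g$
and any $\vp>\sup K*g$, we get $(K_c*g)(0)\le\sup K*g$. Hence
$K*g\mapsto(K_c*g)(0)$ is a well-defined linear functional on a subspace of
$C_0$, dominated by the sublinear functional $\phi\mapsto\sup\phi$. Extend it
to $C_0$ with the same domination. The extension is positive and bounded, so
that it has the form $\phi\mapsto\int\phi(-z)R_c(dz)$ for a finite measure
$R_c\ge0$. Thus $(K_c*g)(0)=(K*R_c*g)(0)$ for all $g\in C_{\mathrm c}$, which
gives \eqref{eq:sd}. Integration shows that $R_c(\R)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:GM}]
Summation by parts, as in \cite{pinelis}, shows that the GM estimate is
absolutely continuous, with
\begin{equation}\label{eq:GM'}
 \hf_h'=K_h*\mu\ \text{ a.e.},\qquad
 \mu:=\sum_{j=2}^n(y_j-y_{j-1})\,\delta_{s_{j-1}}.
\end{equation}
Hence $V^-(\hf_h)=\int(K_h*\mu)_-$. Every finitely supported signed measure
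arises as such a $\mu$: place two close design points symmetrically about each
atom, and let the response change only within these pairs.

If \eqref{eq:sd} holds, then $(K_c*\mu)_-\le R_c*(K*\mu)_-$ a.e. Integrating,
we get (V) and hence (P).

For the converse statements it suffices to verify \eqref{eq:impl}. Let
$g\in C_{\mathrm c}$ vanish outside $[-a,a]$, and suppose that $K*g+\vp>0$.
Take $p=1$ and $\zeta=g+\vp$. For $T>a$, let
\[
 \mu_{T,m}:=\zeta\nu_{T,m},\qquad
 g_T:=\zeta p_T=g+\vp\ii{|\cdot|\le T}.
\]
As $T\to\infty$, the functions $K_h*g_T$ increase to $K_h*g+\vp$, locally
uniformly.

Assume (V). Applying it to $\mu_{T,m}$ and using \eqref{eq:riemann}, we obtain
\[
 \int(K_c*g+\vp)_-\le\int(K_c*g_T)_-\le\int(K*g_T)_-.
\]
The last integrand is at most $|K*g|\in L^1$ and tends to $0$ pointwise as
$T\to\infty$. Since $K_c*g$ is continuous, \eqref{eq:impl} follows.

Now assume (P), with $K$ bounded and piecewise monotone. There is $u_0>0$ such
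that $K(u)$ and $K(-u)$ are nonincreasing in $u\ge u_0$. Fix $M>\int|g|$, take
any $S>a$, and put
\[
 B:=S+u_0,\qquad\mu:=\mu_{T,m}+M(\delta_S+\delta_{-S}).
\]
For large $m$, the negative part of $\mu_{T,m}$ is carried by $[-a,a]$ and has
mass at most $M$. If $x\ge B$ and $|t|\le a$, then $K(x-t)\le K(x-S)$. So
$K*\mu\ge0$ on $[B,\infty)$, and similarly on $(-\infty,-B]$. On $[-B,B]$, the
locally uniform version of \eqref{eq:riemann} gives $K*\mu>0$ if first $T$ and
then $m$ are taken large enough. By (P), $K_c*\mu\ge0$ a.e. Letting
$m\to\infty$ and then $T\to\infty$, we get
\[
 K_c*g+\vp+MK_c(\cdot-S)+MK_c(\cdot+S)\ge0\quad\text{a.e.}
\]
Since $K$ vanishes at infinity, letting $S\to\infty$ along the integers gives
\eqref{eq:impl}.
\end{proof}

Two more lemmas are needed for the NW estimator. For a measure $\nu\ge0$ and a
point $x$ with $0<(K*\nu)(x)<\infty$, let
\[
 \nu^x(dt):=\frac{K(x-t)\,\nu(dt)}{(K*\nu)(x)},\qquad
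 G_s(x):=\nu^x\big((s,\infty)\big).
\]
The first lemma restates the known fact that the likelihood ratio order
implies the stochastic, hazard rate, and reversed hazard rate orders
\cite[Section~1.C]{ss}.

\begin{lemma}\label{lem:order}
Let $K$ be log concave, let $x<x'$ be points at which $K*\nu$ is positive and
finite, and put $\Delta_s:=G_s(x')-G_s(x)$. Then, for all $s<s'$,
\[
 \Delta_s\ge0,\qquad\Delta_{s'}\ge G_{s'}(x)\,\Delta_s,\qquad
 \Delta_s\ge\big(1-G_s(x')\big)\Delta_{s'}.
\]
\end{lemma}

\begin{proof}
Log-concavity gives $K(x-t)K(x'-t')\ge K(x-t')K(x'-t)$ for $t<t'$. Hence
$\nu^x(I)\nu^{x'}(J)\ge\nu^x(J)\nu^{x'}(I)$ whenever an interval $I$ lies to
the left of an interval $J$. The choice $I=(-\infty,s]$, $J=(s,\infty)$ gives
$\Delta_s\ge0$. The choice $I=(s,s']$, $J=(s',\infty)$ gives
$G_s(x)\Delta_{s'}\ge G_{s'}(x)\Delta_s$. The choice $I=(-\infty,s]$,
$J=(s,s']$ gives $(1-G_{s'}(x'))\Delta_s\ge(1-G_s(x'))\Delta_{s'}$. It remains
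to note that all the $G$'s lie in $[0,1]$.
\end{proof}

A continuous log-concave kernel is unimodal and absolutely continuous, and its
tails are bounded by decaying exponentials. Therefore
\begin{equation}\label{eq:int}
 \int_\R(1+|u|)\big(K(u)+|K'(u)|\big)\,du<\infty.
\end{equation}
Let $\CC$ be the set of all functions on $\R$ with derivative in
$C_{\mathrm c}$, and let $\iota(t):=t$. Given a strictly positive $p\in\CC$,
define
\[
 \NN_hy:=\frac{K_h*(py)}{K_h*p}.
\]
This is the NW estimate for a continuous design $p$ and a response function
$y$.

\begin{lemma}\label{lem:transfer}
Let $K$ be continuous and log concave. Suppose that the NW estimator has
property {\rm(V)}, or that it has property {\rm(P)} and $K$ is Lipschitz. Let
$p,y\in\CC$ with $p>0$, and let $\vp>0$. If $\NN_1(y+\vp\iota)$ has a strictly
positive derivative on $\R$, then $\NN_c(y+\vp\iota)$ is nondecreasing for
every $c>1$.
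\end{lemma}

\begin{proof}
Let $y'$ vanish outside $[-a,a]$, and put $M:=\int|y'|$. Take any $S>a$ and
add two remote upward steps to the response:
\[
 z(t):=y(t)+\vp t+2M\big(\ii{t>S}-\ii{t\le-S}\big).
\]
By \eqref{eq:int}, $\NN_1z$ is continuously differentiable. By
Lemma~\ref{lem:order} with $\nu(dt)=p(t)\,dt$, the steps contribute a
nondecreasing function, so that $(\NN_1z)'>0$. Since $p$ is bounded away from
$0$ and $\infty$, we can choose $B>0$ such that, for this $\nu$,
\begin{equation}\label{eq:half}
 G_S(B)>\tfrac12>G_{-S}(-B).
\end{equation}

Let $\hf_h$ be the NW estimate for the data $(t_j,z(t_j))$ with $|j|\le mT$,
that is,
\[
 \hf_h=\frac{K_h*(z\nu_{T,m})}{K_h*\nu_{T,m}},\qquad\text{and let}\qquad
 F_{h,T}:=\frac{K_h*(zp_T)}{K_h*p_T}.
\]
By \eqref{eq:int}, for all large $T$ we have $K*p_T>0$ and $F_{1,T}'>0$ on
$[-B,B]$, and \eqref{eq:half} holds for $\nu(dt)=p_T(t)\,dt$. Fix such a $T$,
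and let $m\to\infty$.

We apply \eqref{eq:riemann} with $\phi=K$ and $\phi=K'$. For large $m$, the
domain of $\hf_1$ contains $[-B,B]$, and \eqref{eq:half} holds for
$\nu=\nu_{T,m}$. Moreover, $\hf_1'$ converges in $L^1[-B,B]$ to the positive
continuous function $F_{1,T}'$. If $K$ is Lipschitz, then its right derivative
is bounded and has at most countably many discontinuities, so that the right
derivatives of $\hf_1$ converge uniformly on $[-B,B]$.

To handle the tails, use the notation of Lemma~\ref{lem:order} with
$\nu=\nu_{T,m}$. We have $y(t)=y(-a)+\int_{-a}^ay'(s)\ii{t>s}\,ds$, and the
term $\vp t$ contributes a nondecreasing function to $\hf_1$. So, for $x<x'$
in the domain of $\hf_1$,
\begin{equation}\label{eq:tail}
 \hf_1(x')-\hf_1(x)\ge
 2M(\Delta_S+\Delta_{-S})-\int_{-a}^a|y'(s)|\,\Delta_s\,ds.
\end{equation}
If $x\ge B$, then $G_S(x)>1/2$, and Lemma~\ref{lem:order} gives
$\Delta_s\le2\Delta_S$ for $|s|\le a$. If $x'\le-B$, then $G_{-S}(x')<1/2$,
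and the lemma gives $\Delta_s\le2\Delta_{-S}$ for $|s|\le a$. In both cases
the right-hand side of \eqref{eq:tail} is nonnegative. Consequently,
\[
 V^-(\hf_1)=\int_{-B}^B(\hf_1')_-\longrightarrow0\quad\text{as }m\to\infty,
\]
and in the Lipschitz case $V^-(\hf_1)=0$ for all large $m$.

Under either hypothesis of the lemma, it follows that $V^-(\hf_c)\to0$. Hence
the pointwise limit $F_{c,T}$ of $\hf_c$ is nondecreasing on the set where
$K_c*p_T>0$. Letting $T\to\infty$, we see that $\NN_cz$ is nondecreasing.
Finally, $M$ does not depend on $S$, and so $\NN_cz\to\NN_c(y+\vp\iota)$
pointwise as $S\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:NW}]
\emph{Sufficiency.} Let $K$ be self-decomposable and satisfy \eqref{eq:M}. Fix
$c>1$ and write $R:=R_c$. When $K_c(w)>0$, the measure
$R^w(dz)=K(w-z)R(dz)/K_c(w)$ is the conditional distribution of $Z_c$ given
$U+Z_c=w$. For a bounded nondecreasing function $\phi$, define
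\[
 H(t,x):=\int\phi(x-z)\,R^{x-t}(dz)
\]
on the open convex set $\Omega:=\{(t,x)\colon K_c(x-t)>0\}$.

By Lemma~\ref{lem:order}, $R^w$ is stochastically nondecreasing in $w$, and so
$H$ is nondecreasing in $t$. Also, $H(t,x)=\E(\phi(t+U)\mid U+Z_c=x-t)$, which
is nondecreasing in $x$ by \eqref{eq:M}. Any two points $(t,x)$ and $(t',x')$
of $\Omega$ with $t\le t'$ and $x\le x'$ can be joined by an increasing
staircase lying in $\Omega$. Therefore $H(t,x)\le H(t',x')$ for such points.

For $x$ with $D_c(x)>0$, put
\[
 (\Pi\phi)(x):=\frac{(R*(\phi D_1))(x)}{D_c(x)}=\int H(t,x)\,\sigma_x(dt),
 \qquad\sigma_x:=\sum_{i=1}^n\frac{K_c(x-x_i)}{D_c(x)}\,\delta_{x_i}.
\]
By Lemma~\ref{lem:order} for the kernel $K_c$, the distributions $\sigma_x$
are stochastically nondecreasing in $x$. Coupling them by their quantile
functions, we conclude that $\Pi\phi$ is nondecreasing. Its values lie between
$\inf\phi$ and $\sup\phi$.

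To prove (V), we may assume that $v:=V^-(\hf_1)<\infty$. Let $\psi(x)$ be the
negative variation of the restriction of $\hf_1$ to $(-\infty,x]$. Then $\psi$
is nondecreasing, with values in $[0,v]$. The function $\hf_1+\psi$ is bounded
and nondecreasing on its domain, and so it extends to a bounded nondecreasing
function $\phi$ on $\R$. By \eqref{eq:cascade}, $\hf_c=\Pi\phi-\Pi\psi$. Both
$\Pi\phi$ and $\Pi\psi$ are nondecreasing, and $0\le\Pi\psi\le v$. Hence
$V^-(\hf_c)\le v$.

\emph{Necessity.} Assume either of the hypotheses of
Lemma~\ref{lem:transfer}. If $p=1$ and $y'=g\in C_{\mathrm c}$, then the
derivative of $\NN_h(y+\vp\iota)$ is $K_h*g+\vp$. So
Lemma~\ref{lem:transfer} gives \eqref{eq:impl}, and by Lemma~\ref{lem:HB} the
kernel $K$ is self-decomposable.

It remains to prove \eqref{eq:M}. Fix $c>1$ and a strictly positive $p\in\CC$,
and write $R:=R_c$ and $D:=K*p$. We need two observations.

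The first is that
\begin{equation}\label{eq:inf}
 \inf_\R\,(\NN_1\iota)'>0.
\end{equation}
Indeed, $(\NN_1\iota)'(x)$ is the covariance of $\xi$ and $(K'/K)(x-\xi)$,
where $\xi$ has pdf $K(x-\cdot)p/D(x)$. The second variable is a nondecreasing
function of $\xi$, and it takes both signs with positive probability. So the
covariance is strictly positive. Further, $\NN_1\iota=\iota-((\iota K)*p)/D$.
The derivatives $(\iota K)*p'$ and $K*p'$ of the numerator and denominator
belong to $C_0$. Thus $(\NN_1\iota)'$ is continuous and tends to $1$ at
$\pm\infty$, which proves \eqref{eq:inf}.

The second observation is a version of Wiener's approximation theorem. Let
$C_0^1$ be the space of all $f$ with $f,f'\in C_0$, normed by
$\sup|f|+\sup|f'|$. Then the functions $K*g$ with $g\in C_{\mathrm c}^\infty$
are dense in $C_0^1$. To see this, write a continuous linear functional on
$C_0^1$ as $\ell(f)=(f*\mu_0+f'*\mu_1)(0)$, with finite signed measures $\mu_0$
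and $\mu_1$. If $\ell$ vanishes on all these $K*g$, then translating $g$ shows
that $K*(g*\mu_0+g'*\mu_1)=0$. The Fourier transform of $K$ has no zeros, and
so the continuous integrable function $g*\mu_0+g'*\mu_1$ vanishes. Thus
$\ell=0$ on the dense subspace $C_{\mathrm c}^\infty$, and hence on $C_0^1$.

Now take any nondecreasing $\phi\in\CC$. The function $\phi D-K*(\phi p)$
belongs to $C_0^1$. So there are $g_j\in C_{\mathrm c}^\infty$ such that, with
$y^{(j)}:=\phi+g_j/p\in\CC$,
\[
 K*(py^{(j)})-\phi D\longrightarrow0\quad\text{in }C_0^1.
\]
Since $1/D$ and $D'$ are bounded, $(\NN_1y^{(j)})'\to\phi'\ge0$ uniformly. By
\eqref{eq:inf}, for each $\vp>0$ and all large $j$,
Lemma~\ref{lem:transfer} applies to $y^{(j)}$. It shows that
\[
 \NN_c(y^{(j)}+\vp\iota)=\frac{R*K*(py^{(j)})}{R*D}+\vp\,\NN_c\iota
\]
is nondecreasing. Letting $j\to\infty$ and then $\vp\to0$, we find that
$(R*(\phi D))/(R*D)$ is nondecreasing.

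Finally, take $p(t)=\eta+\eta^{-1}q(t/\eta)$, where $q$ is a smooth compactly
supported pdf, and let $\eta\downarrow0$. Then $D\to K$ uniformly. Hence
$(R*(\phi K))/K_c$ is nondecreasing on the set where $K_c>0$. Letting $\phi$
tend to $\ii{\,\cdot>s}$ pointwise and boundedly, we obtain \eqref{eq:M}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:thorin}]
(i) The idea is to split $R_c$ into simple factors and to apply them in a
suitable order. Let $P$ be a bounded continuous pdf and $Q$ a probability
measure. Call the pair $(P,Q)$ \emph{monotone} if $(Q*(\phi P))/(Q*P)$ is
nondecreasing on the set where $Q*P>0$, for every bounded nondecreasing
$\phi$. This is a statement about the stochastic order, so that it suffices to
check it for indicators of half-lines $(s,\infty)$, or for continuous $\phi$.
Condition \eqref{eq:M} says that all the pairs $(K,R_c)$ are monotone. We
shall use four facts.
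\begin{itemize}
 \item[(a)] If $(P,Q_1)$ and $(Q_1*P,Q_2)$ are monotone, then so is
 $(P,Q_1*Q_2)$.
 \item[(b)] If the pairs $(P,Q_j)$ are monotone and $Q_j\to Q$ weakly, then
 $(P,Q)$ is monotone.
 \item[(c)] If $Q$ is normal or is a point mass, then $(P,Q)$ is monotone.
 \item[(d)] Let $Q(du)=r_0\delta_0(du)+r(u)\ii{u>0}\,du$. Suppose that, for
 some $\beta>0$, the function $e^{\beta u}r(u)$ is nonincreasing on
 $(0,\infty)$ and $e^{\beta x}(Q*P)(x)$ is nondecreasing on $\R$. Then $(P,Q)$
 is monotone.
\end{itemize}
For (a), write $Q_1*(\phi P)=\phi_1\cdot(Q_1*P)$ with $\phi_1$ bounded and
nondecreasing. For (b), use continuous $\phi$. Fact (c) is trivial for a point
mass, and otherwise follows from Lemma~\ref{lem:order} for the normal kernel.
For (d), note that $(Q*(P\ii{\,\cdot\le s}))(x)/(Q*P)(x)$ equals $1$ if
$x\le s$. If $x>s$, it is at most $1$ and equals
\[
 \frac{\int_{-\infty}^sP(w)\,e^{\beta x}r(x-w)\,dw}{e^{\beta x}(Q*P)(x)},
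\]
which is nonincreasing in $x$.

By \eqref{eq:sd} and \eqref{eq:levy}, $R_c$ is infinitely divisible with
L\'evy density $(k(u/c)-k(u))/|u|$. Write $R_c=Q_+*Q_-*Q_0$. Here $Q_0$ is
normal or a point mass, while $Q_+$ and $Q_-$ have no normal component and
carry the parts of the L\'evy measure on $(0,\infty)$ and $(-\infty,0)$. We
claim that
\begin{equation}\label{eq:claim}
 (K*\rho,\,Q_+)\ \text{ is monotone for every probability measure }\rho.
\end{equation}
By reflection, the same will then hold for $Q_-$, and (a) and (c) will give
\eqref{eq:M}.

By Bernstein's theorem, $k(u)=\int_{[0,\infty)}e^{-tu}\,\tau(dt)$ for $u>0$,
with a measure $\tau\ge0$. Let
\[
 b:=-\lim_{u\to\infty}\frac{\ln K(u)}u\in(0,\infty].
\]
For $0<\theta<b$ we have $\E e^{\theta U}<\infty$. By
\cite[Theorem~25.17]{sato}, this implies that
$\int_1^\infty e^{\theta u}k(u)\,du/u<\infty$ and that the L\'evy--Khintchine
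formula extends to $\ln\E e^{\theta U}$. In particular, $\tau([0,b))=0$. If
$b=\infty$, then $Q_+$ is a point mass and \eqref{eq:claim} is trivial.

So let $b<\infty$. The concave function $\ln K(u)+bu$ is $o(u)$ as
$u\to\infty$, and hence it is nondecreasing. Therefore $L:=K+K'/b$ is a pdf,
and
\begin{equation}\label{eq:factor}
 K=e_b*L,\qquad\text{where }e_b(u):=be^{-bu}\ii{u>0}.
\end{equation}
It follows that $\ln\E e^{\theta U}\ge\ln\frac1{b-\theta}+O(1)$ as
$\theta\uparrow b$. On the other hand, $e^{bu}k(u)\to\tau(\{b\})$ as
$u\to\infty$. So, for any $\alpha>\tau(\{b\})$, the L\'evy--Khintchine formula
gives
\[
 \ln\E e^{\theta U}\le\alpha\int_1^\infty e^{-(b-\theta)u}\,\frac{du}u+O(1)
 =\alpha\ln\frac1{b-\theta}+O(1).
\]
Thus $\tau(\{b\})\ge1$, so that $\tau_1:=\tau-\delta_b$ is a nonnegative
measure on $[b,\infty)$.

Put $\beta:=b/c$ and $W(du):=c^{-1}\delta_0(du)+(1-c^{-1})e_\beta(u)\,du$.
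Then $W*e_b=e_\beta$, and $W$ is infinitely divisible with L\'evy density
$(e^{-\beta u}-e^{-bu})/u$ on $(0,\infty)$. Hence $Q_+=W*Q$, where $Q$ is
infinitely divisible, with no normal component and with L\'evy density
\[
 \lambda(u):=\int\frac{e^{-tu/c}-e^{-tu}}u\,\tau_1(dt)
 =\int\Big(\int_{t/c}^te^{-vu}\,dv\Big)\tau_1(dt),\qquad u>0.
\]
Since $t/c\ge\beta$ here, $e^{\beta u}\lambda(u)$ is nonincreasing.

We apply the factor $W$ first. By \eqref{eq:factor}, the pdf $P_1:=W*K*\rho$
equals $e_\beta*L*\rho$. So $P_1$ becomes nondecreasing upon multiplication by
$e^{\beta x}$, and so does its convolution with any probability measure. In
particular, $(K*\rho,W)$ is monotone by (d).

Next, let $\lambda_j(u):=\min(\lambda(u),je^{-\beta u})$ and
$\Lambda_j:=\int_0^\infty\lambda_j$. For natural $m>\Lambda_j$, let
\[
 Q_{j,m}(du):=\Big(1-\frac{\Lambda_j}m\Big)\delta_0(du)
 +\frac{\lambda_j(u)}m\,\ii{u>0}\,du.
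\]
Using (d) $m$ times together with (a), we see that $(P_1,Q_{j,m}^{*m})$ is
monotone. As $m\to\infty$, the measures $Q_{j,m}^{*m}$ converge weakly to the
compound Poisson distribution with L\'evy density $\lambda_j$. As
$j\to\infty$, suitable translates of the latter distributions converge weakly
to $Q$, because $\lambda_j\uparrow\lambda$. By (a), (b), and (c), the pair
$(P_1,Q)$ is monotone. One more application of (a) proves \eqref{eq:claim}.

(ii) The Dickman pdf is the pdf on $(0,\infty)$ with Laplace transform
$\exp\int_0^1(e^{-\theta u}-1)\,du/u$. It is bounded, positive, nonincreasing,
and log concave on $(0,\infty)$; see \cite{hildebrand,yamazato}. Let $K$ be
its convolution with itself. Then $K$ is log concave, and it is positive on
$(0,\infty)$. It is Lipschitz, being the convolution of a bounded function with
a function of bounded variation. It is self-decomposable, with
$k(u)=2\ii{0<u<1}$.

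The measure $R_c$ is compound Poisson with L\'evy density
$2\ii{1<u<c}/u$. So $R_c(\{0\})=c^{-2}$, and the rest of the mass of $R_c$
lies in $[1,\infty)$. Therefore
\[
 \PP(U>s\mid U+Z_c=x)=\frac{K(x)}{c^2K_c(x)}\qquad\text{if }0\le s<x<s+1.
\]
If \eqref{eq:M} held, then $K/K_c$ would be nondecreasing on $(0,\infty)$.
The mean of $K$ would then be at least that of $K_c$. This is impossible,
because the latter mean is $c$ times the former, which is positive. The
statements about (P) follow from Theorems~\ref{th:GM} and~\ref{th:NW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:normal}]
We use the corner-cutting idea familiar from spline theory \cite{lr}. We may
assume that $K$ is the standard normal pdf. Take $h'>h$. For even $m$, let
$\eta:=2\sqrt{(h'^2-h^2)/m}$, and let $Q_m$ be the distribution of
$\eta(\xi-m/2)$, where $\xi$ is binomial with parameters $m$ and $1/2$.

Consider the restriction of $(Q_m*N_h)/(Q_m*D_h)$ to the lattice
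$\eta\mathbb Z$. Up to a shift of the index, it is obtained from the
restriction of $N_h/D_h$ in $m$ steps. Each step replaces a sequence of ratios
$a_j/d_j$, with $d_j>0$, by the sequence
\[
 \frac{(a_j+a_{j+1})/2}{(d_j+d_{j+1})/2}.
\]
The new $j$th term is a convex combination of the old terms with indices $j$
and $j+1$. So the new sequence consists of values, at increasing arguments, of
the piecewise linear interpolant of the old one, and the number of turns
cannot increase. Hence the restriction of $(Q_m*N_h)/(Q_m*D_h)$ to
$\eta\mathbb Z$ has at most $\turn(\hf_h)$ turns.

By the central limit theorem, $Q_m*N_h\to N_{h'}$ and $Q_m*D_h\to D_{h'}>0$
locally uniformly as $m\to\infty$. Also, $\eta\to0$. So any finite strict
alternation of the differences of $\hf_{h'}$ is reproduced, for large $m$, by
$(Q_m*N_h)/(Q_m*D_h)$ at nearby lattice points. Thus
$\turn(\hf_{h'})\le\turn(\hf_h)$.
\end{proof}

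\end{document}
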